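\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A short proof of sequential decomposition for repeated games with
dependent states, with corrected off-path beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite horizon repeated games with public actions and static,
correlated private types. A theorem of Vasal asserts that every solution of a
certain backward-forward recursion is a perfect Bayesian equilibrium (PBE).
We obtain its conclusion, at all histories and against all deviations, from one
telescoping sum. The argument needs only that each player's beliefs obey Bayes'
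rule, including after her own deviations. With the printed treatment of
zero-probability actions this can fail, and a two-period example shows that the
theorem as printed is false. We repair it by updating one factor per player.
For priors of full support, the repair changes only the zero-probability
conventions. For arbitrary priors, it takes a product measure as the common
state in place of the posterior. A second example shows that no choice of
conventions made independently of the rewards can avoid a change of state.
As in the original theorem, solvability of the recursion is assumed.
\end{abstract}

\section{Introduction}
When privately informed players interact repeatedly, their actions carry
information. Strategies then determine beliefs, beliefs determine which
strategies are optimal, and a perfect Bayesian equilibrium (PBE)~\cite{FT} has
to settle both over the whole horizon. Sequential decomposition breaks this
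problem into one-period problems indexed by a state that everyone can compute.

Building on the common information approach~\cite{NMT}, Vasal, Sinha and
Anastasopoulos~\cite{VSA} and Ouyang, Tavafoghi and Teneketzis~\cite{OTT} gave
such decompositions for conditionally independent types.
Vasal~\cite[Theorem~1]{Va} stated one for static types with an arbitrary joint
prior. His argument uses three auxiliary lemmas and two backward inductions.
Tavafoghi, Ouyang and Teneketzis~\cite{TOT} later treated general information
structures under positivity assumptions. Heydaribeni and
Anastasopoulos~\cite{HA} treated signals that are independent given a hidden
state, and kept each player's private belief as a separate state variable.

In this paper we replace the argument of~\cite{Va} by two short steps. A
deviating player's posterior is the belief that the recursion assigns to her.
The one-period inequalities therefore hold along her deviation, and they add up
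to sequential rationality.

The first step is not checked in~\cite{Va}, and it fails for the update printed
there. That update freezes the common belief after an unexpected action, so a
deviator is treated as having missed what the others did in the same period.
The printed theorem is false for this reason, and no proof can establish it
verbatim. We prove its full conclusion for every solution of the recursion in
three settings:
\begin{itemize}
\item for the printed recursion and any prior, whenever the resulting beliefs
obey Bayes' rule, as those of a PBE must;
\item for any prior and with no condition on beliefs, when the state is a
product measure updated player by player;
\item for any prior of full support and with no condition on beliefs, using the
original state and changing only the zero-probability conventions.
\end{itemize}

The ingredients are known. Summing one-period inequalities is the usual
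verification argument of dynamic programming, and it is classical that a
controller's posterior does not depend on her own policy~\cite{KV}. Such
inequalities are iterated in~\cite{SA} for games with independent types.
Viewing correlated types as reweighted independent types goes back to
Myerson~\cite{My}; see also~\cite{FT}. Keeping one factor per player is standard
in computational game solving~\cite{Mo,So}, and our update of each factor is the
static case of~\cite[eq.~(10)]{VSA}. Our contribution is to combine these ideas
into a short proof that covers all zero-probability events, and to show by
example that the correction is needed. No outside result is used in the proofs.

Section~\ref{sec:model} gives the model and Section~\ref{sec:struct} the belief
updates. Section~\ref{sec:game} states the recursion and the theorem, and
Sections~\ref{sec:remarks} and~\ref{sec:concl} discuss them. The proofs are in
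the appendices.

\subsection{Notation}
Superscripts index players, $-i$ stands for the players other than $i$, and
$a_{1:t}=(a_1,\dots,a_t)$. The distributions on a finite set $Y$ form
$\Delta(Y)$, and $I\{\cdot\}$ is an indicator. For $\rho\in\Delta(Y)$ and
$f:Y\to[0,\infty)$, let $\rho f$ be the pointwise product, and write
$\rho f\neq0$ if it is not identically zero. The \emph{reweighting} of $\rho$
by $f$ is
\[
\rho\odot f:=
\begin{cases}
\rho f\big/\sum_y\rho(y)f(y) & \text{if }\rho f\neq0,\\
\rho & \text{otherwise.}
\end{cases}
\]
Reweighting never enlarges the support.

\section{General model}\label{sec:model}
The model is that of~\cite{Va}. There are $N$ players and $T$ periods. Player
$i$ has a finite type set $\cX^i$ and a finite action set $\cA^i$. The type
profile $X\in\cX=\prod_i\cX^i$ is drawn once from a prior $Q\in\Delta(\cX)$.
In period $t$, player $i$ knows $x^i$ and the past action profiles
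$a_{1:t-1}$. She draws her action from $\beta^i_t(\cdot|a_{1:t-1},x^i)$,
independently of the other players' draws. She maximizes the expectation of
$\sum_{t=1}^T R^i_t(X,A_t)$, where the $R^i_t$ are arbitrary real functions.

\section{Structural results}\label{sec:struct}
\subsection{Common agent approach}
A \emph{prescription} $\gamma$ gives each type $x^j$ of each player $j$ a
distribution $\gamma^j(\cdot|x^j)\in\Delta(\cA^j)$. Write
$\gamma(a|x)=\prod_j\gamma^j(a^j|x^j)$, and let $\gamma^{-i}(a^{-i}|x^{-i})$ be
the same product over $j\neq i$. As in~\cite{NMT}, prescriptions are chosen as
a function of a publicly known state.

A \emph{belief rule} consists of a state set $\cS$, an initial state $s_1$, an
update $F(s,\gamma,a)\in\cS$, and beliefs $b^i(s,x^i)\in\Delta(\cX^{-i})$. We
use two kinds.

\begin{definition}\label{def:post}
A \emph{posterior rule} has $\cS=\Delta(\cX)$, $s_1=Q$, and
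\begin{align}
F(\pi,\gamma,a)&=\pi\odot\gamma(a|\cdot)
 &&\text{if }\pi\,\gamma(a|\cdot)\neq0,\label{eq:postF}\\
b^i(\pi,x^i)&=\pi(\cdot|x^i)
 &&\text{if }\pi(x^i)>0.\label{eq:postb}
\end{align}
Its remaining values are its \emph{zero-probability conventions}.
\end{definition}

The rule printed in~\cite[Appendix~A]{Va} is a posterior rule. It sets
$F(\pi,\gamma,a)=\pi$ when $\pi\,\gamma(a|\cdot)=0$. The belief of a type of
probability zero is not specified there, and we allow any choice.

\begin{definition}
The \emph{product rule} has as states the product measures
$\lambda=\prod_j\lambda^j$ with $\lambda^j\in\Delta(\cX^j)$. Its initial state
$\lambda_1$ is uniform, and
\[
F(\lambda,\gamma,a)=\prod_j\big(\lambda^j\odot\gamma^j(a^j|\cdot)\big),
\qquad
b^i(\lambda,x^i)=\lambda^{-i}\odot Q(x^i,\cdot).
\]
\end{definition}

Here $\lambda^j$ records what player $j$'s actions reveal, and the correlation
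enters only through $b^i$. Since $b^i$ ignores $\lambda^i$, a player's own
action cannot disturb her belief.

\begin{lemma}\label{lem:bayes}
For any prior, the product rule has $b^i(\lambda_1,x^i)=Q(\cdot|x^i)$ when
$Q(x^i)>0$. For all $\lambda,\gamma,a,i,x^i$, with
$f=\gamma^{-i}(a^{-i}|\cdot)$,
\[
b^i\big(F(\lambda,\gamma,a),x^i\big)=b^i(\lambda,x^i)\odot f
\qquad\text{whenever } b^i(\lambda,x^i)f\neq0 .
\]
\end{lemma}

The next lemma serves only to translate back to the state used in~\cite{Va}.

\begin{lemma}\label{lem:full}
If $Q$ has full support, then $\lambda\mapsto\pi=\lambda\odot Q$ is injective.
It carries the product rule to the restriction of a posterior rule to a set of
states that contains $Q$ and is closed under updating. This posterior rule does
not depend on the rewards.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Repeated games with asymmetric information}\label{sec:game}
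\subsection{Solution concept: PBE}
Let $\beta^*$ be a strategy profile, and let $\mu^*$ assign a belief
$\mu^{*,i}_t(\cdot|a_{1:t-1},x^i)\in\Delta(\cX^{-i})$ to every private history.
We say that $\mu^*$ is \emph{Bayesian} if $\mu^{*,i}_1(\cdot|x^i)=Q(\cdot|x^i)$
when $Q(x^i)>0$ and, for all $i$, $t<T$, $a_{1:t}$ and $x^i$,
\begin{equation}\label{eq:bayes}
\mu^{*,i}_{t+1}(\cdot|a_{1:t},x^i)
=\mu^{*,i}_t(\cdot|a_{1:t-1},x^i)\odot
\beta^{*,-i}_t(a^{-i}_t|a_{1:t-1},\cdot)
\end{equation}
whenever the two functions on the right have nonzero product. This is Bayes'
rule ``whenever possible''. As in~\cite[Definition~5]{OTT}, it applies whichever
action the player herself took.

The pair $(\beta^*,\mu^*)$ is a \emph{PBE} if $\mu^*$ is Bayesian and, for all
$i$, $t$, $(a_{1:t-1},x^i)$ and strategies $\beta^i$,
\begin{equation}\label{eq:sr}
\E^{\beta^{*,i}\beta^{*,-i},\,\mu^*_t}
\Big\{\sum_{n=t}^T R^i_n(X,A_n)\,\Big|\,a_{1:t-1},x^i\Big\}
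\ \ge\
\E^{\beta^{i}\beta^{*,-i},\,\mu^*_t}
\Big\{\sum_{n=t}^T R^i_n(X,A_n)\,\Big|\,a_{1:t-1},x^i\Big\}.
\end{equation}
In these expectations $X^{-i}$ is drawn from
$\mu^{*,i}_t(\cdot|a_{1:t-1},x^i)$, and play continues with the indicated
strategies. A PBE is \emph{structured} if the strategies depend on the history
only through the common belief $\pi_t$ and the player's own type.

Fix a belief rule. For the printed rule, the following two recursions are
exactly those of~\cite{Va}.

\subsubsection{Backward recursion}
Put $V^i_{T+1}=0$. For $t=T,\dots,1$ and $s\in\cS$, choose a prescription
$\gamma=\theta_t[s]$ such that, for all $i$ and $x^i$,
\begin{equation}\label{eq:fp}
\gamma^i(\cdot|x^i)\in\arg\max_{\alpha\in\Delta(\cA^i)}
\sum_{x^{-i},a} b^i(s,x^i)(x^{-i})\,\alpha(a^i)\,\gamma^{-i}(a^{-i}|x^{-i})
\Big[R^i_t(x,a)+V^i_{t+1}\big(F(s,\gamma,a),x^i\big)\Big].
\end{equation}
Let $V^i_t(s,x^i)$ be the maximum. If all these choices can be made, we call
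$\theta$ a \emph{solution}.

\subsubsection{Forward recursion}
Starting from $s_1$, define along every action history
\[
s_{t+1}=F(s_t,\theta_t[s_t],a_t),\qquad
\beta^{*,i}_t(\cdot|a_{1:t-1},x^i)=\theta^i_t[s_t](\cdot|x^i),\qquad
\mu^{*,i}_t(\cdot|a_{1:t-1},x^i)=b^i(s_t,x^i).
\]

\begin{theorem}\label{thm:main}
Let $(\beta^*,\mu^*)$ be constructed from a solution $\theta$. In each of the
following cases it is a PBE, so that \eqref{eq:sr} holds at every history and
against every strategy.
\begin{itemize}
\item[(a)] The prior and the belief rule are arbitrary, and $\mu^*$ is Bayesian.
\item[(b)] The prior is arbitrary and the rule is the product rule.
\item[(c)] The prior has full support and the rule is the posterior rule of
Lemma~\ref{lem:full}. The PBE is then structured.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The condition in (a) is part of the definition of a PBE. Thus (a) covers every
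instance in which the printed recursion does produce a PBE. Neither this
condition nor the support condition in (c) can simply be dropped.

\begin{proposition}\label{prop:ex}
Let $N=T=2$.
\begin{itemize}
\item[(i)] For the printed rule, there are a game with a prior of full support
and a solution $\theta$ for which \eqref{eq:sr} fails at $t=1$.
\item[(ii)] There are type sets, action sets and a prior without full support
such that, for every posterior rule, \eqref{eq:sr} fails at $t=1$ for some
rewards and some solution $\theta$.
\end{itemize}
In both cases $\beta^*$ is not even a Bayesian Nash equilibrium.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:ex}.
\end{IEEEproof}

\section{Remarks}\label{sec:remarks}
\begin{remark}
The proof of (a) replaces Appendices~B and~C of~\cite{Va}, including Lemmas~3--5
there. It uses no backward induction, no one-shot deviation
principle~\cite{HJS}, and no reduction to a Markov decision process. The fact
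that $V^i_t$ is the equilibrium reward-to-go needs no separate proof, since it
is the equality case of the same sum.
\end{remark}

\begin{remark}
The gap in~\cite{Va} is in Lemma~4. Equation (21a) there factors a conditional
law into a posterior on types and a law of future actions, and only the second
factor is examined. The first factor requires \eqref{eq:bayes}. For a posterior
rule, \eqref{eq:bayes} follows from \eqref{eq:postF} and \eqref{eq:postb} when
$\pi_t(x^i)\gamma^i_t(a^i_t|x^i)>0$, by cancelling this number. So (a) applies
to the printed rule if, for example, every type has positive prior probability
and all prescriptions are fully mixed. The trouble starts when a type takes an
action that it was not meant to take.
\end{remark}

\begin{remark}
If $\lambda^{-i}Q(x^i,\cdot)=0$, the product rule puts player $i$'s belief
outside the support of $Q$. The definition of PBE in~\cite{Va} permits this. To
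avoid it when $Q(x^i)>0$, use in that case a point mass at a fixed $z^{-i}$ with
$Q(x^i,z^{-i})>0$. Lemma~\ref{lem:bayes}, and hence (b), remains true: the
equation $\lambda^{-i}Q(x^i,\cdot)=0$ persists under updating, and reweighting
leaves a point mass unchanged.
\end{remark}

\begin{remark}
Like the theorem of~\cite{Va}, Theorem~\ref{thm:main} does not assert that
\eqref{eq:fp} can be solved. A solution for one belief rule need not be a
solution for another.
\end{remark}

\section{Conclusion}\label{sec:concl}
Once the beliefs are Bayesian, a single sum shows that any solution of the
backward-forward recursion is a PBE. Updating one factor per player makes the
beliefs Bayesian for every prior. For priors of full support, this gives the
theorem of~\cite{Va} with only its zero-probability conventions changed.

\appendices
\section{Proofs of Lemmas~\ref{lem:bayes} and~\ref{lem:full}}
\label{app:lemmas}
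Two reweightings commute in the following sense:
\begin{equation}\label{eq:comm}
(\rho\odot q)f\neq0\quad\Longrightarrow\quad
\rho f\neq0\ \text{ and }\ (\rho\odot f)\odot q=(\rho\odot q)\odot f .
\end{equation}
Indeed, $\rho f\neq0$ because reweighting does not enlarge the support. If
$\rho q\neq0$, both sides are the normalization of $\rho qf\neq0$. If
$\rho q=0$, both sides are $\rho\odot f$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bayes}]
The first claim holds because $\lambda_1$ is uniform. For the second, apply
\eqref{eq:comm} with $\rho=\lambda^{-i}$ and $q=Q(x^i,\cdot)$. Since
$\rho f=\prod_{j\neq i}\lambda^j\gamma^j(a^j|\cdot)$ is nonzero, so is each
factor. Hence $F(\lambda,\gamma,a)^{-i}=\rho\odot f$, and the identity in
\eqref{eq:comm} is the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:full}]
As $Q>0$, we have $\pi\propto\lambda Q$. Thus $\lambda=\pi\odot(1/Q)$, and
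$\lambda_1$ maps to $Q$. Transport $F$ and $b^i$ to the image of the map, which
is then closed under updating. If $\pi\,\gamma(a|\cdot)\neq0$, every
$\lambda^j\gamma^j(a^j|\cdot)$ is nonzero. The next state is then proportional
to $\lambda\,\gamma(a|\cdot)\,Q$, which gives \eqref{eq:postF}. If
$\pi(x^i)>0$, then $\pi(\cdot|x^i)\propto\lambda^{-i}Q(x^i,\cdot)$, which gives
\eqref{eq:postb}. Outside the image use the printed rule, with uniform beliefs
for types of probability zero.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{IEEEproof}
In all three cases $\mu^*$ is Bayesian: by assumption in (a), by
Lemma~\ref{lem:bayes} in (b), and by Lemmas~\ref{lem:bayes}
and~\ref{lem:full} in (c).

Fix $i$, $t$, $(a_{1:t-1},x^i)$ and $\beta^i$. Let $P$ and $\E$ be the law and
the expectation on the right of \eqref{eq:sr}, and let
$H_n=(a_{1:t-1},A_{t:n-1})$. For $t\le n\le T$, almost surely,
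\begin{equation}\label{eq:post}
P(X^{-i}=\cdot\,|H_n)=\mu^{*,i}_n(\cdot|H_n,x^i).
\end{equation}
For $n=t$ this is the definition of $P$. Observing a further profile $a_n$ of
positive probability multiplies the left side by
$\beta^i_n(a^i_n|H_n,x^i)\,\beta^{*,-i}_n(a^{-i}_n|H_n,\cdot)$ and normalizes
the nonzero result. The first factor does not involve $x^{-i}$ and cancels. What
remains is the update \eqref{eq:bayes} of the right side, so \eqref{eq:post}
passes from $n$ to $n+1$.

Let $S_n$ be the state at $H_n$, and put $v_n=V^i_n(S_n,x^i)$. By
\eqref{eq:post}, $\E\{R^i_n(X,A_n)+v_{n+1}\,|\,H_n\}$ is the sum in
\eqref{eq:fp} for period $n$, with $s=S_n$ and
$\alpha=\beta^i_n(\cdot|H_n,x^i)$. It is therefore at most $v_n$, with equality
if $\beta^i=\beta^{*,i}$. Taking expectations, summing, and using $v_{T+1}=0$,
we get
\[
\E\sum_{n=t}^T R^i_n(X,A_n)\ \le\ \sum_{n=t}^T\E\{v_n-v_{n+1}\}
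\ =\ V^i_t(s_t,x^i),
\]
with equality if $\beta^i=\beta^{*,i}$. The bound does not depend on $\beta^i$,
so \eqref{eq:sr} follows. In (c) the state is the common belief, so the PBE is
structured.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}
In both games player 2 has zero rewards, so all his prescriptions satisfy
\eqref{eq:fp}. Only player 1 needs to be checked.

\begin{IEEEproof}[Proof of (i)]
Player 1 has a single type, $X^2$ is uniform on $\{0,1\}$, and
$\cA^1=\cA^2=\{0,1\}$. Let
\[
R^1_1(x,a)=a^1/8,\qquad R^1_2(x,a)=I\{a^1=x^2\}.
\]
Under $\theta_2[\pi]$, player 1 names a most likely value of $x^2$ and player 2
plays $0$. Thus $V^1_2(\pi)=\max_{x^2}\pi(x^2)$. Under $\theta_1[\pi]$ with
$\pi\neq Q$, both players play $1$. The printed update then returns $\pi$ after
every profile, so \eqref{eq:fp} holds.

Under $\theta_1[Q]$, player 1 plays $0$, and player 2 plays his type with
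probability $3/4$. In \eqref{eq:fp}, action $0$ is worth $3/4$. Action $1$ has
probability zero and leaves the common belief uniform, so it is valued at
$1/8+1/2=5/8$. Hence $\theta$ is a solution, and $\beta^*$ pays player 1
exactly $3/4$.

If she instead plays $1$ and then copies $a^2_1$, she earns $1/8+3/4=7/8$.
All common beliefs in the two periods of the forward recursion have full
support, so the unspecified values of $b^i$ play no part.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (ii)]
Let $\cX^1=\{0,1\}$, $\cX^2=\{0,+,-\}$ and $\cA^1=\cA^2=\{+,-\}$. Let $Q$ be
uniform on $(0,0)$, $(1,+)$ and $(1,-)$. Fix a posterior rule. Write $\delta$
for the point mass at $(0,0)$, put $\nu=b^1(\delta,1)$, and choose a sign
$\sigma$ with $\nu(\sigma)\le\nu(-\sigma)$. Let $R^1_1=0$ and
\[
R^1_2(x,a)=x^1\Big(I\{a^1=x^2\}+I\{x^2=\sigma\}+\tfrac14 I\{a^2=+\}\Big).
\]
Type $0$ of player 1 is always indifferent. Under $\theta_2[\pi]$, player 1
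names a sign that is most likely under $b^1(\pi,x^1)$. Player 2 plays $+$ if
$\pi=\delta$ and $-$ otherwise. Under $\theta_1[\pi]$ with $\pi\neq Q$, all
types mix uniformly. The state then stays at $\pi$ after every profile, so
\eqref{eq:fp} holds.

Under $\theta_1[Q]$, player 1 plays $+$ with type $0$ and $-$ with type $1$.
Player 2 plays his type if it is a sign, and mixes uniformly otherwise. All four
action profiles have positive probability. By \eqref{eq:postF}, the next state
is $\delta$ after $(+,a^2)$, and the point mass at $(1,a^2)$ after $(-,a^2)$.
For type $1$, action $-$ is therefore worth $1+1/2=3/2$ in \eqref{eq:fp}, while
action $+$ is valued at
\[
V^1_2(\delta,1)=\nu(-\sigma)+\nu(\sigma)+\tfrac14\le\tfrac54 .
\]
Hence $\theta$ is a solution, and $\beta^*$ pays type $1$ exactly $3/2$. If this
type instead plays $+$ and then copies $a^2_1$, she earns $1+1/2+1/4=7/4$.
\end{IEEEproof}

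\end{document}
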